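\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\vv}{\mathbf}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Uninformed Linear Discriminant Analysis:\\ balanced, linearly separable Gaussian classes\\ are hard to learn without labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A single known statistic can replace the labels in Linear Discriminant Analysis (LDA). We ask whether that statistic can in turn be replaced by the assumption that the classes are Gaussian. For $k$ classes in $d$ dimensions, the known exponential lower bounds rely on exponentially rare classes. For equally likely classes the best lower bound was $d^{\Omega(\log k)}$, which left room for a quasi-polynomial algorithm. We show that the exponent is polynomial in $k$. We construct $k$ Gaussian classes, each of weight exactly $1/k$ and with arbitrarily large pairwise Fisher ratios, whose mixture shares $k^{\Omega(1)}$ moments with a single Gaussian. Every statistical query algorithm then has cost $d^{k^{\Omega(1)}}$, whether it seeks an LDA projection or merely a classifier that beats chance. Low-degree polynomial tests obey the same bound. If the weights only have to be inverse polynomial, the exponent becomes $\Omega(k^{1/3})$ for linearly separable classes, $\Omega(k^{1/2})$ for classes separated in total variation, and $\Omega(k)$ without separation. In the last case we also prove hardness for all algorithms under a standard lattice assumption.
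\end{abstract}

\section{Introduction}
Fisher's Linear Discriminant Analysis (LDA) separates two classes with one linear projection, computed from their averages and covariances \cite{Fisher}. With $k$ classes it can be applied to every pair. Given labelled data, the cost is polynomial in both $k$ and the dimension $d$.

Heintz, Francart and Bertrand \cite{MILDA} showed that, for two classes, the labels can be traded for one ground-truth statistic, such as the within-class covariance. They asked whether their minimally informed LDA (MILDA) can become fully unsupervised by assuming instead that the classes are Gaussian.

For two well-separated Gaussians this is possible in polynomial time \cite{BV,DDW}. Brubaker and Vempala \cite{BV} also treat $k$ classes, under a condition stronger than pairwise separation. Pairwise separation suffices for any fixed $k$ \cite{MV,BK,DHKK}, but the cost is then $d^{\mathrm{poly}(k)}$. The usual explanation is the `parallel pancakes' example of Diakonikolas, Kane and Stewart \cite{DKS}, which costs $d^{\Omega(k)}$ for statistical query (SQ) algorithms and has cryptographic counterparts \cite{BRST,GVV}.

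That example contains classes of weight $2^{-\Omega(k)}$, which even a supervised method would almost never observe. Buhai and Steurer \cite{BS} showed that it breaks down without them. Anderson, Bafna, Buhai, Kothari and Steurer \cite{ABBKS} therefore asked what happens when all weights are at least $1/\mathrm{poly}(k)$. The evidence so far pointed to a far smaller exponent:
\begin{itemize}
\item With a \textbf{common covariance}, well-separated classes can be clustered from $d^{O(\log k)}f(k)$ samples in time $d^{O(\log^2k)}f(k)$, for some function $f$ \cite{ABBKS}.
\item With a \textbf{common average}, the cost is $d^{O(1)}f(k)$ \cite{ABBKS}.
\item The best \textbf{SQ lower bound} for equal weights is $d^{\Omega(\log k)}$ \cite{DKKLP}.
\end{itemize}

In this paper, we show that these algorithms have no analogue in Fisher's original setting, where both the averages and the covariances depend on the class. For all large $k$ and all $d\ge k$, there are $k$ equally likely Gaussian classes, with arbitrarily large Fisher ratio between every pair, on which unsupervised LDA has SQ cost $d^{\Omega(k^{1/11})}$. Since $d$ is arbitrary, no factor $f(k)$ can compensate. Table~\ref{tab} lists this result and its variants.

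\begin{table}[t]
\centering
\begin{tabular}{l|l|l|l}
\textbf{Weights}&\textbf{Separation}&\textbf{Before \cite{DKKLP}}&\textbf{Here}\\ \hline
$=1/k$ & Fisher ratio & $\log k$ & $k^{1/11}$\\
$\ge k^{-C}$ & Fisher ratio & $\log k$ & $k^{1/3}$\\
$\ge k^{-C}$ & total variation & $\log k$ & $k^{1/2}$\\
$\ge k^{-C}$ & none (testing) & $\log k$ & $k$
\end{tabular}
\caption{Lower bounds on the exponent of $d$ in the SQ cost, up to constant factors.}
\label{tab}
\end{table}

The idea is geometric. Parallel pancakes need rare classes to imitate the tails of a Gaussian. We produce the tails with long, thin classes that point in all directions. In three dimensions these classes can be placed on skew lines, and any two skew lines lie in parallel planes. The main difficulty is to match the moments exactly without creating a rare class.

Section~\ref{sec:con} constructs the balanced classes. Section~\ref{sec:sens} studies how the construction improves when the assumptions on weights and separation are relaxed. Section~\ref{sec:cost} derives the lower bounds, and Section~\ref{sec:end} states what remains open.

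Vectors are written in bold. The standard Gaussian law on $\R^r$ is $\N_r$, its density for $r=1$ is $\varphi$, and $H_j$ are the monic Hermite polynomials for $\varphi$. The letters $c,C$ denote positive absolute constants that may change from line to line. The integer $n$ is always sufficiently large.

\section{Balanced classes that imitate one Gaussian}
\label{sec:con}
We first fix the setting. Section~\ref{sec:pre} then solves a one-dimensional moment problem, and Section~\ref{sec:main} turns its solution into separable classes.

\subsection{Linear Discriminant Analysis}
Consider a mixture $A=\sum_{a=1}^kq_aA_a$ with classes $A_a=\N(\bm\mu_a,\Sigma_a)$. The Fisher ratio of classes $a$ and $b$ is
\[
\Delta_{ab}^2=\max_{\vv w\ne\vv0}\frac{(\vv w^\top(\bm\mu_a-\bm\mu_b))^2}{\vv w^\top(\Sigma_a+\Sigma_b)\vv w}.
\]
It is attained by the LDA vector $\vv w_{ab}=(\Sigma_a+\Sigma_b)^{-1}(\bm\mu_a-\bm\mu_b)$. Thresholding this projection at the midpoint confuses the two classes with probability at most $e^{-\Delta_{ab}^2/8}$.

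We call a mixture on $\R^r$, $r\le3$, \emph{$n$-hidden} if its moments of degree at most $2n$ equal those of $\N_r$, and every class has $\Sigma_a\preceq I$ and $e^{\|\bm\mu_a\|^2/2}\le n^6$. Two operations will be used.

\subsubsection{Thickening}
Replace $\vv y\sim A$ by $\sqrt{1-\sigma^2}\,\vv y+\sigma\vv g$, with $\vv g\sim\N_r$ independent. An $n$-hidden mixture remains $n$-hidden, and its covariances become nonsingular. We may therefore use degenerate Gaussians during the construction.

\subsubsection{Embedding}
Let $V\in\R^{d\times r}$ have orthonormal columns. Following \cite{DKS}, let $A^V$ be the law of
\[
\vv x=V\vv y+(I-VV^\top)\vv g,\qquad \vv y\sim A,\quad \vv g\sim\N_d .
\]
This is a Gaussian mixture with the same weights and Fisher ratios as $A$. All its LDA vectors lie in the range of $V$.

\subsection{Preliminaries to the construction}
\label{sec:pre}
A vector with law $\N_3$ is a uniform unit vector multiplied by an independent radius. The expectation of an even polynomial $p$ of this radius is
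\[
\cL(p)=\int_\R p(x)\,x^2\varphi(x)\,dx .
\]
Let $\mathcal P$ be the space of even polynomials of degree at most $2n$. Our aim is to represent $\cL$ on $\mathcal P$ by univariate Gaussians, none of which has a small weight.

Write $\|F\|_{BV}$ for $\max|F|$ plus the total variation of a function $F$ on $[0,1]$. We need a classical estimate.

\begin{lemma}
\label{lem:poly}
Let $P\ge0$ on $[0,1]$ be a polynomial of degree at most $l$, $l\ge1$, and put $I(P)=\int_0^1P(t)(t(1-t))^{-1/2}dt$. Then $\|P\|_{BV}\le2l\,I(P)$. For $a,b\in[-\frac12,1]$,
\[
\int_0^1P(t)\,t^a(1-t)^b\,dt\ge c\,l^{-1-2\max(a,b)}I(P).
\]
\end{lemma}
\begin{proof}
Substitute $t=\sin^2(\theta/2)$. Then $P$ is a nonnegative cosine polynomial and $I(P)=\int_0^\pi P\,d\theta$. Bounding its Fourier coefficients gives $\max P\le(2l+1)I(P)/\pi$. Bernstein's inequality in $L^1$ \cite[Ch.~X]{Zyg} gives $\int_0^\pi|dP/d\theta|\,d\theta\le l\,I(P)$. By the first bound, the angles within $1/(4l)$ of $0$ or $\pi$ carry at most half of $I(P)$. For the other angles, $t$ and $1-t$ are both at least $c/l^2$, and one of them is at least $1/2$.
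\end{proof}

Our Gaussians will be the laws $\N(m,1-t)$, with $(m,t)$ on a curve. The case $t=1$ is the point mass at $m$. The generating function of the Hermite polynomials gives
\begin{equation}
\label{eq:heat}
\E_{\N(\gamma\sqrt t,\,1-t)}H_{2i}=H_{2i}(\gamma)\,t^i .
\end{equation}
The curve is suggested by Brownian motion stopped at a square-root boundary, and we use the special functions of that problem \cite{Breiman,Shepp}.

Put $\epsilon=n^{-4}\log^{-2}n$, and let $(z)_i$ be the rising factorial. The entire function $y_\alpha(x)=\sum_{i\ge0}(-\alpha)_i(2x^2)^i/(2i)!$ solves $(\varphi y')'=-2\alpha\varphi y$. Define
\begin{align*}
u=y_\epsilon&=1-\textstyle\sum_{i\ge1}a_ix^{2i},\\
v=-y_{1+\epsilon}&=-1+(1+\epsilon)x^2-\textstyle\sum_{i\ge2}b_ix^{2i},
\end{align*}
where
\[
a_i=\frac{\epsilon(1-\epsilon)_{i-1}2^i}{(2i)!},\qquad
b_i=\frac{(1+\epsilon)\epsilon(1-\epsilon)_{i-2}2^i}{(2i)!}.
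\]
These coefficients are positive, so $u$ and $v$ are concave in $x^2$, and $u$ has a unique positive zero $\gamma_0$. Since $a_1=\epsilon$ and $a_{i+1}+b_{i+1}=a_i/(2i+1)$,
\begin{equation}
\label{eq:uv}
u+v\ge x^2\bigl(1-\tfrac13(1-u)\bigr)\ge\tfrac23x^2\quad\text{on }[0,\gamma_0].
\end{equation}
In particular $v(\gamma_0)>0$, so $v$ has a unique zero $\gamma_1>\gamma_0$.

The bounds $4^i/(2i)\le\binom{2i}{i}\le4^i$ for $i\ge1$ give $a_i\le2\epsilon/(2^ii!)$. Together with $(1-\epsilon)_{i-2}\ge(\frac12)_{i-2}\ge i!/(2i^3)$, they also give $b_i\ge\epsilon/(2^{i+1}(i+3)!)$. Summing the series and using $u(\gamma_0)=v(\gamma_1)=0$, we obtain
\begin{equation}
\label{eq:gam}
(1-u)\varphi\le\epsilon,\quad \varphi(\gamma_0)\le\epsilon,\quad e^{\gamma_1^2/2}\le\gamma_1^8/\epsilon .
\end{equation}
Hence $\gamma_0$ and $\gamma_1$ have order $\sqrt{\log n}$, and $e^{\gamma_1^2/2}\le n^5$.

The curve has three pieces:
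\begin{itemize}
\item the segment from $(0,1)$ to $(\gamma_1,1)$;
\item the arc $m=\gamma_1\sqrt t$ from $(\gamma_1,1)$ to $(0,0)$;
\item the arc $m=\gamma_0\sqrt t$ from $(0,0)$ to $(\gamma_0,1)$.
\end{itemize}
Traverse them in this order at constant speed, with parameter $s\in[0,1]$. Let $\Gamma_s$ be the corresponding Gaussian, and put $F_p(s)=\E_{\Gamma_s}p$. The next lemma is the core of the paper.

\begin{lemma}
\label{lem:key}
Let $K=n^8\log^Cn$. If $p\in\mathcal P$ and $F_p\ge0$ on $[0,1]$, then $\|F_p\|_{BV}\le K\cL(p)$.
\end{lemma}
Note that $p$ itself may be negative outside $[-\gamma_1,\gamma_1]$. Even the inequality $\cL(p)\ge0$ therefore needs proof.

\begin{proof}
\emph{Step 1: two exact identities.} We have $(\varphi H_{2i}')'=-2i\varphi H_{2i}$. Integrating by parts twice gives, for all $i\ge0$,
\begin{align}
\int_{-\gamma_0}^{\gamma_0}H_{2i}u\varphi+\frac{\kappa_0H_{2i}(\gamma_0)}{i-\epsilon}&=0,\label{eq:g0}\\
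\int_{-\gamma_1}^{\gamma_1}H_{2i}v\varphi+\frac{\kappa_1H_{2i}(\gamma_1)}{i-1-\epsilon}&=0,\label{eq:g1}
\end{align}
with $\kappa_0=-\varphi(\gamma_0)u'(\gamma_0)$ and $\kappa_1=-\varphi(\gamma_1)v'(\gamma_1)$. On the respective intervals, $0\le u\le1$ and $-1\le v\le2x^2$. As $n\to\infty$, $u\to1$ and $v\to x^2-1$ pointwise. Take $i=0$ in \eqref{eq:g0} and $i=1$ in \eqref{eq:g1}. Dominated convergence yields
\begin{equation}
\label{eq:kap}
\kappa_0=(1+o(1))\epsilon,\qquad \kappa_1=(2+o(1))\epsilon/\gamma_1^2 .
\end{equation}

\emph{Step 2: a positive functional.} Let $t_1<\dots<t_n$ and $\lambda_j>0$ be the nodes and weights of the Gauss rule for $t^{-\epsilon}dt$ on $[0,1]$. The bounds on zeros of Jacobi polynomials in \cite[Thm.~6.21.2]{Szego} give $t_1\ge\sin^2(\pi/(4n+2))$. A Gauss rule underestimates the integral of $1/(t+t_1)$, whose even derivatives are positive. Therefore
\begin{equation}
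\label{eq:S}
\sum_j\frac{\lambda_j}{t_j^2}\le\frac2{t_1}\int_0^1\frac{t^{-\epsilon}\,dt}{t+t_1}\le Cn^2\log n .
\end{equation}
For $l=0,1$, let $P_l(t)=\E_{\N(\gamma_l\sqrt t,1-t)}p$. By \eqref{eq:heat}, this is a polynomial of degree at most $n$. Define
\begin{align*}
\Lambda_0(p)&=\int_{-\gamma_0}^{\gamma_0}pu\varphi+\kappa_0\sum_j\frac{\lambda_j}{t_j}P_0(t_j),\\
\Lambda(p)&=\Lambda_0(p)+\int_{-\gamma_1}^{\gamma_1}pv\varphi+\kappa_1\sum_j\frac{\lambda_j}{t_j^2}P_1(t_j).
\end{align*}
By \eqref{eq:uv}, the function $Y=u\mathbf 1_{|x|\le\gamma_0}+v$ is nonnegative on $[-\gamma_1,\gamma_1]$. Thus both functionals are integrals of $F_p$ against positive measures.

The Gauss rule gives $\sum_j\lambda_jt_j^{i-1}=1/(i-\epsilon)$ for $1\le i\le n$. By \eqref{eq:heat}, \eqref{eq:g0} and \eqref{eq:g1}, it follows that $\Lambda_0(H_{2i})=0$ for $1\le i\le n$ and $\Lambda(H_{2i})=0$ for $2\le i\le n$. Hence, on $\mathcal P$,
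\begin{equation}
\label{eq:rep}
\Lambda_0(p)=\Lambda_0(1)\!\int\! p\varphi,\qquad
\Lambda(p)=\beta\cL(p)+\delta\!\int\! p\varphi,
\end{equation}
where $2\beta=\Lambda(x^2)-\Lambda(1)$ and $2\delta=3\Lambda(1)-\Lambda(x^2)$.

\emph{Step 3: removing the term with $\delta$.} Equation \eqref{eq:g1} with $i=0$, together with \eqref{eq:kap} and \eqref{eq:S}, gives
\[
\Lambda(1)\le1+C\epsilon n^2\log n .
\]
Also $\Lambda_0(1)=1+o(1)$. By \eqref{eq:uv} and \eqref{eq:gam},
\[
\Lambda(x^2)\ge\int_{-\gamma_0}^{\gamma_0}x^4(\varphi-\epsilon)\,dx\ge3-C\epsilon\gamma_0^5 .
\]
Consequently $\delta\le C/(n^2\log n)$. Moreover $\beta\le\gamma_1^2$, because $F_{x^2}\le1+\gamma_1^2$.

Now assume $F_p\ge0$. Lemma~\ref{lem:poly}, applied to $p(\sqrt t)$ with $(a,b)=(\frac12,0)$, gives $\int_0^1p\le Cn^2\int_0^1x^2p$. On $[1,\gamma_0]$ we have $u\le\frac32Y$. Using \eqref{eq:uv}, we find $0\le\Lambda_0(p)\le Cn^2\Lambda(p)$. Equation \eqref{eq:rep} now gives
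\[
\beta\cL(p)=\Lambda(p)-\delta\,\Lambda_0(p)/\Lambda_0(1)\ge\tfrac12\Lambda(p).
\]
The choice $p=1$ shows that $\beta>0$. Therefore
\begin{equation}
\label{eq:dom}
\Lambda(p)\le2\gamma_1^2\cL(p).
\end{equation}

\emph{Step 4: the variation on each piece.} On the arcs,
\[
\Lambda(p)\ge\kappa_l\sum_j\lambda_jP_l(t_j)\ge\kappa_l\int_0^1P_l\ge c\,\kappa_ln^{-2}\|P_l\|_{BV}.
\]
On the segment, put $t=x^2/\gamma_1^2$ and $P(t)=p(x)$. Equation \eqref{eq:uv} and the concavity of $v$ give $Y\ge\frac23t(1-t)$. Lemma~\ref{lem:poly} with $(a,b)=(\frac12,1)$ then gives
\[
\Lambda(p)\ge c\,\varphi(\gamma_1)\,n^{-4}\|P\|_{BV}.
\]
Each of $\kappa_0$, $\kappa_1$ and $\varphi(\gamma_1)$ is at least $n^{-4}\log^{-C}n$. Adding the three bounds and using \eqref{eq:dom} proves the lemma.
\end{proof}

A variation bound allows the weights to be prescribed. The argument below is Kane's method for designs on path-connected spaces \cite{Kane}, which was also used in \cite{DKKLP}.

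\begin{lemma}
\label{lem:design}
Let $\pi_1,\dots,\pi_J\in(0,1/K)$ sum to one. There are $0<s_1<\dots<s_J<1$ such that
\begin{equation}
\label{eq:rule}
\sum_j\pi_jF_p(s_j)=\cL(p)\quad\text{for all }p\in\mathcal P .
\end{equation}
At least $n$ of the $\Gamma_{s_j}$ are point masses at distinct positive locations.
\end{lemma}
\begin{proof}
Give $\mathcal P_0=\{p\in\mathcal P:\cL(p)=0\}$ any inner product. For nonzero $p\in\mathcal P_0$, let $M_p=\max F_p$. Applying Lemma~\ref{lem:key} to $M_p-p$ shows that the variation of $F_p$ is at most $KM_p$. Since $F_p$ is not constant, $M_p>0$.

For $p\in\mathcal P_0$, let $\omega_p$ be the probability measure on $[0,1]$ with density proportional to $e^{F_p}$. Split $[0,1]$ into consecutive intervals of $\omega_p$-mass $\pi_j$, and let $s_j(p)$ be their medians. These points are distinct and depend continuously on $p$. Furthermore,
\[
\sum_j\pi_jF_p(s_j(p))\ge\int F_p\,d\omega_p-KM_p\max_j\pi_j .
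\]
On the unit sphere of $\mathcal P_0$, the functions $F_p$ are equicontinuous and $M_p$ is bounded away from zero. Hence $\int F_p\,d\omega_p/M_p\to1$ uniformly as $\|p\|\to\infty$. The right-hand side is therefore positive on a large sphere.

Define a continuous map $\Phi:\mathcal P_0\to\mathcal P_0$ by $\langle\Phi(p),\tilde p\rangle=\sum_j\pi_jF_{\tilde p}(s_j(p))$. On that sphere $\langle\Phi(p),p\rangle>0$, so Brouwer's theorem gives a zero of $\Phi$. This proves \eqref{eq:rule}.

Finally, $H_4-\frac12H_2^2=\frac12(x^2-5)^2-10$. By \eqref{eq:heat}, $F_{H_4}-\frac12F_{H_2}^2$ is thus nonnegative on the arcs and at least $-10$ on the segment. Since $\cL(H_4)=0$ and $\cL(H_2)=2$, Jensen's inequality shows that its weighted average over the nodes is at most $-2$. The segment therefore carries weight at least $1/5$, and so contains more than $K/5\ge n$ nodes.
\end{proof}

\subsection{The construction}
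\label{sec:main}
A spherical $l$-design is a finite subset of the unit sphere on which every polynomial of degree at most $l$ has its spherical average. Bondarenko, Radchenko and Viazovska \cite{BRV} proved that the sphere in $\R^3$ has an $l$-design of $N$ distinct points for every $N\ge Cl^2$. Let $N_0=O(n^2)$ be an integer above this threshold for $l=4n$.

\begin{theorem}
\label{thm:main}
For all sufficiently large $k$ and every $\Delta>0$, there is a mixture of $k$ nondegenerate Gaussians on $\R^3$ such that all weights equal $1/k$, $\Delta_{ab}\ge\Delta$ for all $a\ne b$, and the mixture is $n$-hidden with $n=\lceil k^{1/11}\rceil$.
\end{theorem}
\begin{proof}
\emph{Step 1: matching the moments.} We have $k>2N_0K$. Write $k=N_1+\dots+N_J$ with $N_0\le N_j<2N_0$, and apply Lemma~\ref{lem:design} with $\pi_j=N_j/k$. For each $j$, take a $4n$-design $Z_j$ of size $N_j$. Rotate the designs so that vectors from different designs are never collinear. For each $\vv z\in Z_j$, create a class of weight $1/k$ with the law of $R\vv z$, where $R\sim\Gamma_{s_j}$.

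Let $g$ be a homogeneous polynomial of degree $l\le2n$, with spherical average $\bar g$. Its expectation under the mixture is $\bar g\sum_j\pi_j\E_{\Gamma_{s_j}}R^l$. This is zero for odd $l$ and $\bar g\,\cL(x^l)$ for even $l$. In both cases it equals $\E_{\N_3}g$.

\emph{Step 2: separating the supports.} Every class is supported on a point or on a line through the origin. Choose $n$ indices $j$ for which the $\Gamma_{s_j}$ are point masses at distinct positive locations. Call the resulting classes \emph{anchors}. They are distinct points, and none lies on the support of another class.

The moments of degrees $1$ to $2n$ depend smoothly on translations of the classes. We claim that their derivative with respect to the anchors alone is onto. Otherwise, some nonconstant polynomial $g$ of degree at most $2n$ would have zero gradient at every anchor. Apply the design property to $(\partial_ig)^2$. It shows that $\partial_ig$ vanishes on $n$ concentric spheres. On every line through the origin, $\partial_ig$ then has $2n$ zeros and degree less than $2n$. Hence $\nabla g=\vv0$, a contradiction.

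By the implicit function theorem, any sufficiently small translations of the other classes can be compensated exactly by small translations of the anchors. Two affine subspaces of dimension at most one meet only if their relative translation lies in a certain plane. Generic small translations therefore make the supports of the other classes pairwise disjoint. The anchors stay away from these supports and from each other by continuity. The mixture is $n$-hidden, since $e^{\gamma_1^2/2}\le n^5$.

\emph{Step 3: thickening.} For two disjoint affine subspaces, some linear functional is constant on each and takes different values on the two. After thickening, its variance within either class is $O(\sigma^2)$, while the gap between its class averages stays bounded away from zero. Thus every $\Delta_{ab}$ tends to infinity as $\sigma\to0$.
\end{proof}

\section{Sensitivity to the assumptions on the classes}
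\label{sec:sens}
We now only require the weights to be inverse polynomial. Far fewer classes then suffice, because the light nodes of a quadrature rule can be removed.

\begin{lemma}
\label{lem:sparse}
Let $\mathcal F$ be an $m$-dimensional space of continuous functions on a compact set, containing the constants. Let $L$ be linear, with $L(1)=1$ and $\max F\le K'L(F)$ for all nonnegative $F\in\mathcal F$. Then $L$ is represented by a probability measure on at most $3m$ points, with all weights at least $1/(4m^2K')$. Up to $m$ of the points may be prescribed.
\end{lemma}
\begin{proof}
Choose $m$ points that maximise the absolute determinant of the evaluations of a basis of $\mathcal F$. By Cramer's rule, every evaluation is a combination of these $m$ evaluations with coefficients in $[-1,1]$. Give weight $1/(2mK')$ to each of these points and to each prescribed point.

What remains of $L$ is nonnegative on nonnegative functions. By separation and Carath\'eodory's theorem, it is a nonnegative combination of at most $m$ evaluations. Express those with coefficient below $1/(4m^2K')$ through the first $m$ points. Each of these points loses weight at most $1/(4mK')$.
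\end{proof}

\begin{theorem}
\label{thm:var}
Let $\Delta>1$. For each $r\in\{1,2,3\}$, there is an $n$-hidden mixture of $O(n^r)$ nondegenerate Gaussians on $\R^r$, with all weights at least $n^{-C}$, such that:
\begin{itemize}
\item for $r=3$, all pairs of classes have $\Delta_{ab}\ge\Delta$;
\item for $r=2$, all pairs of classes have total variation distance at least $1-1/\Delta$;
\item for $r=1$, the mixture has total variation distance $1-o(1)$ from $\N_1$.
\end{itemize}
For $r=2,3$, the largest weight tends to zero as $n\to\infty$.
\end{theorem}
\begin{proof}
\emph{Case $r=3$.} Apply Lemma~\ref{lem:sparse} to the functions $F_p$, prescribing the point masses at $1/n,2/n,\dots,1$. By Lemma~\ref{lem:key}, this gives a rule \eqref{eq:rule} with $O(n)$ nodes and weights at least $n^{-C}$. Spread each weight equally over a design of size $N_0$, and repeat the proof of Theorem~\ref{thm:main}.

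\emph{Case $r=2$.} For $(s,h)\in[0,1]^2$, put
\[
F(s,h)=\E_{R\sim\Gamma_s}\,p\bigl(\sqrt{1-h^2}\,R\bigr).
\]
Let $L(p)=\E_{\N_2}p(\|\vv y\|)$ and $\bar p(x)=\int_0^1p(\sqrt{1-h^2}\,x)\,dh$. A coordinate of a uniform unit vector in $\R^3$ is uniform on $[-1,1]$, so $L(p)=\cL(\bar p)$. If $F\ge0$, Lemmas~\ref{lem:poly} and~\ref{lem:key} give
\[
F(s,h)\le Cn^2F_{\bar p}(s)\le Cn^2KL(p).
\]
Lemma~\ref{lem:sparse} now represents $L$ by $O(n)$ univariate Gaussians. Place each of them along the $2n+1$ directions of its own generically rotated regular polygon. The moments match as in Theorem~\ref{thm:main}.

Merge any point masses at the origin. Their total weight is $o(1)$, because the mixture converges weakly to $\N_2$. The classes are now mutually singular, and sufficiently small thickening gives the claim.

\emph{Case $r=1$.} By \eqref{eq:rep}, $\Lambda_0/\Lambda_0(1)$ is Gaussian expectation on $\mathcal P$. Replace the integral in $\Lambda_0$ by its $n$-point Gauss rule in the variable $t=x^2/\gamma_0^2$.

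A Gauss weight is the integral of a squared Lagrange polynomial, whose maximum is at least one. Since $u\ge1-t$, Lemma~\ref{lem:poly} bounds these weights below by $c\varphi(\gamma_1)n^{-4}$. In the same way $\lambda_j\ge cn^{-2}$.

Symmetrise under $x\mapsto-x$ to match the odd moments. We obtain $4n$ classes, of which $2n$ are point masses with total weight $1-o(1)$. Thicken with $\sigma=n^{-2}$. The $2n$ intervals of length $n^{-3/2}$ centred at the thickened points have mass $1-o(1)$ under the mixture and $o(1)$ under $\N_1$.
\end{proof}

The count for $r=1$ is optimal up to a constant, since $O(k)$ moments determine a univariate mixture of $k$ Gaussians \cite{MV}.

\section{Computational cost}
\label{sec:cost}
\subsection{Statistical queries and low-degree tests}
An SQ algorithm adaptively chooses functions $g:\R^d\to[-1,1]$. For each, it receives some number within a tolerance $\tau$ of $\E g(\vv x)$. Its cost is the number of queries plus $1/\tau$. The model captures the usual implementations of moment methods, projection pursuit, gradient descent and expectation maximisation.

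That matching moments implies hardness is due to \cite{DKS}. A version without a $\chi^2$ bound appears in \cite{DKRS}, and the low-degree calculation is standard (see, e.g., \cite{MW}). We include a proof that is uniform in $k$ and $\Delta$.

\begin{theorem}
\label{thm:cost}
Let $A$ be $n$-hidden, let $d\ge(2n)^4$, and let the data have law $A^V$ with $V$ uniformly random.
\begin{enumerate}
\item Consider an SQ algorithm with at most $2^{d^{1/4}/2}$ queries and tolerance at least $d^{-n/5}$. Except with probability $2^{-d^{1/4}/2}$, the expectations under $\N_d$ are valid answers to all its queries. Given these answers:
\begin{itemize}
\item any unit vector $\hat{\vv w}$ that it outputs satisfies $\E\|V^\top\hat{\vv w}\|^2\le3/d$, and so is nearly orthogonal to every LDA vector;
\item any classifier that it outputs has expected accuracy at most $\max_aq_a+Cd^{-1/4}$, even after the best relabelling.
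\end{itemize}
\item Every polynomial $f$ of degree at most $d^{1/4}$ in at most $d^{n/2}$ samples satisfies
\[
|\E_V\E_{A^V}f-\E_{\N_d}f|\le d^{-cn}\sqrt{\operatorname{Var}_{\N_d}f}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: a smoothing estimate.} Consider a function of $N$ samples, bounded by one. Its average over simultaneous orthogonal transformations is a function $G$ of their Gram matrix. Let $S$ be the Gram matrix of the hidden vectors $\vv y_1,\dots,\vv y_N$. Conditionally on these vectors, the expectation of the function is
\[
\Psi(S)=\E\,G(S+W),
\]
where $W$ is an $N\times N$ Wishart matrix with $d-r$ degrees of freedom.

Let $\psi$ be the Wishart density with $\nu\ge2N+6$ degrees of freedom. For a unit vector $\vv h$, its logarithmic derivative in the direction $\vv h\vv h^\top$ is
\[
\tfrac12\bigl((\nu-N-1)\vv h^\top W^{-1}\vv h-1\bigr).
\]
Under $\psi$, the variable $1/(\vv h^\top W^{-1}\vv h)$ has law $\chi^2_{\nu-N+1}$. The displayed expression therefore has second moment $1/(2(\nu-N-3))\le1/\nu$. It follows that $\|\partial_S\psi\|_1\le\nu^{-1/2}\tr S$ for $S\succeq0$.

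If $m\nu\le d-r$, the law of $W$ has $m$ convolution factors $\psi$. Placing one derivative on each gives $|\partial_S^m\Psi|\le(\nu^{-1/2}\tr S)^m$. By Taylor's theorem, some polynomial $T$ of degree less than $m$ satisfies
\begin{equation}
\label{eq:taylor}
|\Psi(S)-T(S)|\le(\nu^{-1/2}\tr S)^m/m!\quad(S\succeq0).
\end{equation}

\emph{Step 2: queries.} Fix a query $g$ and apply Step~1 to $\prod_ig(\vv x_i)$. Let $N$ be the least even integer with $N\ge d^{1/4}$, and take $m=Nn$ and $\nu=\lfloor\sqrt d\rfloor$. Then
\[
\E_V(\E_{A^V}g-\E_{\N_d}g)^N=\int\Psi(S)\,d(A-\N_r)^{\otimes N}.
\]
This signed measure annihilates all polynomials of degree less than $N(2n+1)$, and in particular $T(S)$. The bound in \eqref{eq:taylor} is at most $(4/\sqrt\nu)^me^{\tr S/4}$. Since $A$ is $n$-hidden, a Gaussian integral gives
\begin{equation}
\label{eq:exp}
\E\,e^{\|\vv y\|^2/4}\le3n^6
\end{equation}
under $A$, and the same holds under $\N_r$. The $N$th moment is thus at most
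\[
\bigl(6n^6(4/\sqrt\nu)^n\bigr)^N\le(d^{-n/5}/2)^N .
\]
By Markov's inequality, the Gaussian answer is invalid with probability at most $2^{-N}$. Fix the algorithm's random bits and take a union bound over the queries it makes when given Gaussian answers. Its output in this run is independent of $V$, so $\E\|V^\top\hat{\vv w}\|^2=r/d$.

\emph{Step 3: classifiers.} Let $h:\R^d\to\{1,\dots,k\}$ be independent of $V$. Put $e_{aj}=A_a^V(h=j)-\N_d(h=j)$. Apply Step~1 to $\mathbf 1_{h(\vv x_1)=h(\vv x_2)}$, with $N=2$, $m=1$ and $\nu=d-r$. Integrating against $(A_a-\N_r)^{\otimes2}$ gives
\[
\E_V\sum_je_{aj}^2\le\frac{4(\E_{A_a}\|\vv y\|^2+r)}{\sqrt{d-r}}.
\]
The accuracy under any permutation of the labels is at most $\max_aq_a+\sum_aq_a(\sum_je_{aj}^2)^{1/2}$. Jensen's inequality and $\E_A\|\vv y\|^2=r$ finish part~1.

\emph{Step 4: polynomials.} Let $N\le d^{n/2}$ now be the number of samples. Let $\vv a_j$ be the symmetric tensor of orthonormal Hermite coefficients of $A$ in degree $j$. It vanishes for $1\le j\le2n$. The inequality $|H_j(x)|\le\sqrt{j!}\,e^{x^2/4}$ \cite{Indritz} and \eqref{eq:exp} give $\|\vv a_j\|^2\le9n^{12}3^j$.

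Expand $f$ in the Hermite basis. By Cauchy--Schwarz, the squared difference of expectations is at most $\operatorname{Var}_{\N_d}f$ times
\[
\sum_{s\ge1}\binom Ns\sum_{\substack{j_1,\dots,j_s>2n\\ \sum_ij_i\le d^{1/4}}}\E\prod_{i=1}^s\langle\vv a_{j_i},(V^\top V')^{\otimes j_i}\vv a_{j_i}\rangle ,
\]
where $V'$ is an independent copy of $V$. Each entry of $V^\top V'$ is a coordinate of a uniform unit vector. Hence $\E\|V^\top V'\|^l\le(9\sqrt{l/d})^l$. An integer $l$ has at most $2^l$ compositions, so the sum is at most
\[
\sum_{s\ge1}(9n^{12}N)^s\sum_{l>2ns}(54d^{-3/8})^l\le\sum_{s\ge1}(9n^{12}d^{-n/6})^s .
\]
This is at most $d^{-cn}$, which proves part~2.
\end{proof}

Theorems~\ref{thm:main}, \ref{thm:var} and~\ref{thm:cost} give the bounds of Table~\ref{tab}. The first row holds for $d\ge k$, and the others for $d\ge k^5$.

One statistic of the kind used by MILDA removes the obstacle in Theorem~\ref{thm:main}. Since $\cL(x^2)=3$ and each $\Gamma_s$ has variance at most one, the between-class covariance is at least $\frac12VV^\top$ for small translations and small $\sigma$. It equals the total covariance minus the pooled within-class covariance. If the latter is known, $O(d)$ unlabelled samples and one eigendecomposition recover the discriminant subspace to any fixed accuracy.

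\subsection{Arbitrary algorithms}
Without separation, the restriction to a model of computation can be removed. In Learning With Errors (LWE), a secret $\vv s$ is uniform in $\{\pm1\}^d$. One receives pairs $(\vv a,b)$, with $\vv a$ uniform in $[0,1)^d$ and $b=\vv a^\top\vv s+e\bmod1$. We take $e$ centred Gaussian with $\E\cos(2\pi e)=1/2$.

We assume that, for some $c>0$, circuits of size $2^{d^c}$ cannot distinguish these pairs from uniform pairs with constant advantage. This form follows from the usual subexponential LWE assumption \cite{Mic,GVV}. The sampling step below is adapted from \cite{GVV}.

\begin{theorem}
Under this assumption, there are $c',C>0$ for which no algorithm solves the following problem in time $2^{k^{c'}}$. Distinguish $\N_d$, with $d\le k$, from mixtures of $k$ Gaussians whose weights and total variation distance from $\N_d$ are all at least $k^{-C}$.
\end{theorem}
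\begin{proof}
Put $M=10d^2$ and $n=4M^2$. Let $g\varphi$ be the density constructed for $r=1$ in Theorem~\ref{thm:var}. Each of its classes $\N(m,1-t)$ has $t>0$, $m^2\le\gamma_0^2t$ and $1-t\ge n^{-4}$. The density of this class divided by $\varphi$ is
\[
\frac{e^{m^2/(2t)}}{\sqrt{1-t}}\exp\Bigl(-\frac{t(x-m/t)^2}{2(1-t)}\Bigr).
\]
This is a Gaussian bump of height at most $B=n^7$. Hence $g(x)=\int\cos(\xi x+\theta)\,d\omega(\xi,\theta)$ for a positive measure $\omega$ on $\xi\ge0$ of mass at most $B$.

We first remove the low frequencies. Let $Q$ be convolution with $\N(0,1/(4M))$, and let $U_\rho$ be the operator that multiplies $H_i$ by $\rho^i$. For $1\le j\le M$, Mehler's formula gives $Q^jg(x)=(U_\rho g)(x/\rho)$ with $\rho^2=1-j/(4M)$. The matching moments give
\[
\|U_\rho g-1\|_{L^2(\varphi)}\le B\rho^{2n}\le Be^{-M}.
\]
Since $\rho^2\ge3/4$, a change of variables and Cauchy--Schwarz yield $\|Q^jg-1\|_{L^1(\varphi)}\le2Be^{-M}$. By the binomial theorem, $(I-Q)^Mg$ is within $2B(2/e)^M$ of $g-1$ in $L^1(\varphi)$.

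The operator $(I-Q)^M$ multiplies frequency $\xi$ by $(1-e^{-\xi^2/(8M)})^M$. This factor lies in $[0,1]$, and is at most $2^{-M}$ for $\xi\le2\pi d$. Thus, up to an $L^1(\varphi)$ error $2^{-\Omega(d)}$,
\[
g(x)-1=\int\cos(\xi x+\theta)\,d\omega'(\xi,\theta),
\]
where $0\le\omega'\le\omega$ is supported on $\xi\ge2\pi d$.

Now transform an LWE pair as follows. With probability $1-\|\omega'\|/B$, draw $\vv x\sim\N_d$ and accept it with probability $1/2$. Otherwise:
\begin{enumerate}
\item Draw $(\xi,\theta)$ from the normalised measure $\omega'$, and put $\zeta=\xi/(2\pi\sqrt d)\ge\sqrt d$.
\item Draw $\vv z\in\vv a+\mathbb Z^d$ with probability proportional to $e^{-\|\vv z\|^2/(2\zeta^2)}$.
\item Accept $\vv x=\vv z/\zeta$ with probability $\frac12(1+\cos(2\pi b+\theta))$.
\end{enumerate}
By Poisson summation, the law of $\vv x$ before acceptance is within $2^{-\Omega(d)}$ of $\N_d$. For uniform pairs, acceptance is independent of $\vv x$.

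For LWE pairs, put $y=\vv s^\top\vv x/\sqrt d$. Then $2\pi b\equiv\xi y+2\pi e$ modulo $2\pi$, so the acceptance probability is $\frac12(1+\frac12\cos(\xi y+\theta))$. Up to total variation $2^{-\Omega(d)}$, an accepted sample therefore has density $1+(g(y)-1)/(2B)$ relative to $\N_d$.

This is a mixture of $k=4n+1=O(d^4)$ Gaussians with the required weights and distance. The transformation needs only polynomial precision and time per sample, with the parameters of $g$ built into the circuit. For small $c'$, the accumulated error over $2^{k^{c'}}$ samples tends to zero, and a distinguisher would contradict the assumption.
\end{proof}

\section{Conclusion \& Future Work}
\label{sec:end}
Gaussianity can replace the prior statistic of MILDA when the number of classes is fixed. We have shown that, for SQ algorithms and low-degree tests, the price is an exponent of $d$ that grows polynomially in $k$. This holds even when all classes are equally likely and every pair is almost perfectly separated by its LDA projection. Rare classes are therefore not needed for hardness, and the common covariance in \cite{BS,ABBKS} is an essential assumption.

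Two questions remain open. First, we have not determined the exact power of $k$ for separated classes. The counts in Theorem~\ref{thm:var} have the same order as the numbers of moment equations, but this does not prove them optimal for $r=2,3$. Second, our lattice reduction only covers mixtures without separation. Extending it to the classes of Theorem~\ref{thm:main} would give hardness of unsupervised LDA for all algorithms.

\end{document}
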